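# A short proof of global convergence for projected Newton–Krylov methods

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Nonlinear systems often have to be solved subject to constraints such as nonnegativity. Chen and Vuik globalized the projected Newton–Krylov method for such systems by adding projected gradient steps. For a continuously differentiable system on a closed convex set, their main theorem says that every accumulation point of the iterates is stationary for the least-squares merit function. It is a solution if all but finitely many steps are Newton steps. We give a short, self-contained proof under the same assumptions. It uses the mean value theorem and one inequality, obtained by comparing the projected point with a point on a feasible segment. No property of the projection is needed beyond its definition. As a supplement, we derive convergence rates at a solution with nonsingular Jacobian and correct the published condition for acceptance of full Newton steps.

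KEY WORDS: constrained nonlinear systems; projected Newton–Krylov method; Armijo rule; global convergence

## 1. INTRODUCTION

Implicit discretizations of reacting flows produce large nonlinear systems whose unknowns must remain nonnegative. Van Veldhuizen, Vuik, and Kleijn [1] enforced this requirement by projecting Newton–Krylov iterates. The general problem is

$$F(x)=0,\qquad x\in\Omega. \tag{1}$$

Throughout, $\Omega\subseteq\mathbb R^n$ is nonempty, closed, and convex, and $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable on $\Omega$. The associated least-squares problem is

$$\min\ \Theta(x)=\tfrac12\|F(x)\|^2,\qquad x\in\Omega. \tag{2}$$

A projected Newton step may increase $\Theta$, however strongly it is damped. Chen and Vuik [2] therefore take a projected gradient step whenever the Newton step fails. They prove that all accumulation points are stationary for (2) [2, Theorem 4]. Our purpose is to simplify the proof of this theorem.

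The difficulty is that $\nabla\Theta$ is merely continuous, so no Lipschitz constant bounds the step sizes from below. The proof in [2] follows Gafni and Bertsekas [3] and Calamai and Moré [4]. For a projected gradient step $s$ with step size $\lambda$, the variational inequality of the projection shows that the predicted decrease is at least $\|s\|^2/\lambda$. Two cases are then distinguished, according to whether the step sizes approach zero. If they do, one needs the lemma that $\|s\|/\lambda$ is nonincreasing in $\lambda$. Both cases end with the continuity of the projection and the fixed-point characterization of stationarity.

More recent analyses also cover nonconvex sets, which we do not treat. Kanzow and Mehlitz [5, Section 3] distinguish the same two cases, compare the accepted trial point with the last rejected one, and pass to the limit in an optimality condition. The work closest to ours is that of Olikier and Waldspurger [6, Section 5], who also argue from the nearest-point property. They prove an angle condition near a nonstationary point, for a suitable range of step sizes. They then show that the step lengths tend to zero along a convergent subsequence, and contradict this with a lower bound on those lengths.

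All of these arguments measure progress through $\|s\|$, and must therefore relate $\|s\|$ to stationarity. We omit this part of the argument altogether. Lemma 1 bounds the predicted decrease from below by $\lambda$ times a continuous function that involves neither $\lambda$ nor the projection. The proof then proceeds as for unconstrained steepest descent, and it also shows that the line search terminates.

The ingredients have precedents. The first bound in Lemma 1 appears in [6, Proposition 2.1]. Testing a quadratic model along a feasible segment is a familiar device in convex rate estimates; see Nesterov [7]. The maximum over $z$ of our function $q(x,z)$ is the regularized gap function of Fukushima [8]. The second bound in Lemma 1 also follows from a monotonicity property of the optimal model decrease that Karimi, Nutini, and Schmidt [9] use for problems with Lipschitz gradients. Excluding an accumulation point by a uniform decrease near it is a classical principle of Polak [10], applied to hybrid methods in [11, 12]. Our contribution is the observation that Lemma 1 alone replaces the projection theory in the proof for a merely continuous gradient. No result from these works is assumed below.

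Section 2 states the method and proves the main theorem (Lemma 1 and Theorem 2). It then treats local convergence, on which the main proof does not depend. Section 3 gives an example, and Section 4 concludes.

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $F'$ for the Jacobian, so that $\nabla\Theta(x)=F'(x)^\top F(x)$. The point of $\Omega$ nearest to $y$ is $\mathcal P(y)$. A point $x\in\Omega$ is *stationary* for (2) if $\nabla\Theta(x)^\top(y-x)\ge0$ for all $y\in\Omega$.

## 2. CONVERGENCE OF THE FEASIBLE PROJECTED NEWTON–KRYLOV METHOD

For $x\in\Omega$ and $\lambda\in(0,1]$, denote the projected gradient step by

$$s(x,\lambda)=\mathcal P(x-\lambda\nabla\Theta(x))-x. \tag{3}$$

**Algorithm 1** (Chen and Vuik [2])

Choose $x^0\in\Omega$, $t,\sigma,\lambda_0\in(0,1)$, $\eta_{\max}\in[0,1)$, and a positive integer $m_{\max}$. For $k=0,1,\dots$, proceed as follows.

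*Newton step.* Use a Krylov solver to seek $\eta_k\in[0,\eta_{\max}]$ and $d^k$ with

$$\|F(x^k)+F'(x^k)d^k\|\le\eta_k\|F(x^k)\|. \tag{4}$$

If the solver succeeds, try $\lambda=1,\lambda_0,\lambda_0^2,\dots$, making at most $m_{\max}$ trials, until

$$\|F(\mathcal P(x^k+\lambda d^k))\|\le\bigl(1-t\lambda(1-\eta_k)\bigr)\|F(x^k)\|. \tag{5}$$

If a value $\lambda_k$ is accepted, set $x^{k+1}=\mathcal P(x^k+\lambda_kd^k)$.

*Gradient step.* If no Newton step is accepted, let $\lambda_k$ be the first of $\lambda=1,\lambda_0,\lambda_0^2,\dots$ for which

$$\Theta(x+s(x,\lambda))\le\Theta(x)+\sigma\nabla\Theta(x)^\top s(x,\lambda) \tag{6}$$

holds at $x=x^k$, and set $x^{k+1}=x^k+s(x^k,\lambda_k)$.

This description differs from the pseudocode in [2] in two details. First, we count a failed Newton search and the ensuing gradient step as one iteration, which does not affect accumulation points. Second, the pseudocode also limits the gradient search to $m_{\max}$ trials and defines no new iterate if they all fail, whereas the proof in [2] allows arbitrarily many trials. Every step accepted under the limit is a step of Algorithm 1, so our results cover both readings.

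We need one estimate. For $x,z\in\Omega$, put

$$q(x,z)=\nabla\Theta(x)^\top(x-z)-\tfrac12\|x-z\|^2 .$$

**Lemma 1**

For all $x,z\in\Omega$ and $\lambda\in(0,1]$, the step $s=s(x,\lambda)$ satisfies

$$\|s\|\le2\lambda\|\nabla\Theta(x)\|\qquad\text{and}\qquad-\nabla\Theta(x)^\top s\ge\lambda\,q(x,z). \tag{7}$$

*Proof*

Let $g=\nabla\Theta(x)$. The point $x+\lambda(z-x)$ lies in $\Omega$, so it is no closer to $x-\lambda g$ than $x+s$ is:

$$\|s+\lambda g\|\le\lambda\|z-x+g\|. \tag{8}$$

The choice $z=x$ and the triangle inequality give the first bound. Squaring (8) gives $\|s\|^2+2\lambda g^\top s\le-2\lambda^2q(x,z)$, and dropping $\|s\|^2$ gives the second. □

The main theorem follows. Its last assertion is stated in [2] for the case that all but finitely many steps are Newton steps. As the proof there also observes, infinitely many suffice.

**Theorem 2** ([2, Theorem 4])

Let $\Omega$ be closed and convex, and let $F$ be continuously differentiable on $\Omega$. Then every accumulation point $x^*$ of a sequence $\{x^k\}$ generated by Algorithm 1 is stationary for (2). If infinitely many steps are Newton steps, then $F(x^*)=0$.

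*Proof*

By (6) and (7), a gradient step satisfies

$$\Theta(x^k)-\Theta(x^{k+1})\ge\sigma\lambda_k\,q(x^k,z)\qquad\text{for all }z\in\Omega. \tag{9}$$

Taking $z=x^k$ shows that it does not increase $\Theta$. By (5), a Newton step multiplies $\|F\|$ by at most $1-t\lambda_0^{m_{\max}}(1-\eta_{\max})<1$. Hence infinitely many Newton steps force $F(x^k)\to0$, so that $F(x^*)=0$ and $\nabla\Theta(x^*)=0$.

Now let all but finitely many steps be gradient steps, and suppose that $x^*$ is not stationary. Choose $y\in\Omega$ with $\nabla\Theta(x^*)^\top(x^*-y)>0$. For small $\tau\in(0,1]$, the point $z=x^*+\tau(y-x^*)\in\Omega$ satisfies

$$q(x^*,z)=\tau\nabla\Theta(x^*)^\top(x^*-y)-\tfrac12\tau^2\|x^*-y\|^2>0 .$$

Fix such a $z$, and let $c=q(x^*,z)/2$.

For $x\in\Omega$ and $s=s(x,\lambda)$, the mean value theorem and (7) give a point $\xi$ between $x$ and $x+s$ with

$$R(x,\lambda):=\Theta(x+s)-\Theta(x)-\nabla\Theta(x)^\top s\le2\lambda\|\nabla\Theta(x)\|\,\|\nabla\Theta(\xi)-\nabla\Theta(x)\|. \tag{10}$$

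By (7), $\xi\to x^*$ as $(x,\lambda)\to(x^*,0)$. Since $\nabla\Theta$ is continuous, there is $\delta\in(0,1]$ such that

$$q(x,z)\ge c\qquad\text{and}\qquad R(x,\lambda)\le(1-\sigma)\lambda c \tag{11}$$

whenever $x\in\Omega$, $\|x-x^*\|\le\delta$, and $0<\lambda\le\delta$. For these $x$ and $\lambda$, (7) and (11) give $R(x,\lambda)\le-(1-\sigma)\nabla\Theta(x)^\top s$, which is (6).

A gradient search started within distance $\delta$ of $x^*$ thus rejects only step sizes larger than $\delta$, so $\lambda_k\ge\lambda_0\delta$. By (9), the step lowers $\Theta$ by at least $\sigma\lambda_0\delta c$. This happens infinitely often, which is impossible because $\Theta(x^k)$ is nonincreasing and nonnegative. □

**Remark 3**

The derivation of (6) from (11) applies at any nonstationary point $x^*$, so the gradient search terminates at every such point. At a stationary point $x$ we have $\nabla\Theta(x)^\top s\ge0$. Squaring (8) with $z=x$ then gives $s=0$, and (6) holds at once. Algorithm 1 is therefore well defined.

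We turn to the local result [2, Theorem 5]. Part (a) of that result is false as printed (Example 6), and part (a) below replaces its condition. As in [2], we exclude finite termination and allow Q-linear convergence to be measured in any fixed norm.

**Theorem 4**

In the setting of Theorem 2, assume that $F(x^k)\ne0$ for all $k$, that $F(x^*)=0$, and that $J=F'(x^*)$ is nonsingular. Put $\kappa=\|J\|\,\|J^{-1}\|$. Then $x^k\to x^*$, and the following statements hold.

(a) If the Krylov solver achieves (4) for all large $k$ and $\limsup\eta_k<(1-t)/(\kappa-t)$, then eventually every step is a Newton step with $\lambda_k=1$.

(b) For any admissible parameters, the convergence is Q-linear in the norm $v\mapsto\|Jv\|$.

(c) If the Krylov solver achieves (4) for all large $k$ and $\eta_k\to0$, then the convergence is Q-superlinear.

*Proof*

Let $p=\mathcal P(y)$. The function $\tau\mapsto\|p+\tau(x^*-p)-y\|^2$ is minimal on $[0,1]$ at $\tau=0$. Hence $(p-y)^\top(x^*-p)\ge0$, and so

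$$\|\mathcal P(y)-x^*\|\le\|y-x^*\|\qquad\text{for all }y\in\mathbb R^n. \tag{12}$$

Write $e^k=x^k-x^*$ and $r_k=\|F(x^k)\|$. The sequence $r_k$ is nonincreasing and has a subsequence tending to zero, so $r_k\to0$. Choose $\rho>0$ and $M\ge1$ such that

$$\|F'(x)\|\le M,\qquad\|F'(x)^{-1}\|\le M,\qquad\|x-x^*\|\le M\|F(x)\|$$

on $B=\{x\in\Omega:\|x-x^*\|\le\rho\}$. If $x^k\in B$, then $\|\nabla\Theta(x^k)\|\le Mr_k$, and any $d^k$ satisfying (4) has $\|d^k\|\le2Mr_k$. By (12), either kind of step gives $\|e^{k+1}\|\le3Mr_k$. Induction from an index with $x^k\in B$ and $3Mr_k\le\rho$ shows that the iterates remain in $B$ and converge to $x^*$. Consequently,

$$F(x^k)=Je^k+o(r_k)=F'(x^k)e^k+o(r_k). \tag{13}$$

To prove (a) and (c), let $y^k=\mathcal P(x^k+d^k)$. By (4) and (13), $\|F'(x^k)(e^k+d^k)\|\le(\eta_k+o(1))r_k$. With (12), this yields

$$\|y^k-x^*\|\le\bigl(\|J^{-1}\|\eta_k+o(1)\bigr)r_k,\qquad\|F(y^k)\|\le\bigl(\kappa\eta_k+o(1)\bigr)r_k .$$

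Under the hypothesis of (a), $\kappa\eta_k+o(1)\le1-t(1-\eta_k)$ for large $k$, so (5) holds with $\lambda=1$. If $\eta_k\to0$, then (a) applies and $\|e^{k+1}\|=o(r_k)=o(\|e^k\|)$, which proves (c).

To prove (b), take $z^k=x^k-M^{-2}e^k\in\Omega$. By (13), $\nabla\Theta(x^k)^\top e^k=(1+o(1))r_k^2$. Since $\|e^k\|\le Mr_k$, we obtain, for large $k$,

$$q(x^k,z^k)\ge c_k:=r_k^2/(4M^2).$$

In (10) with $x=x^k$, we have $\|\xi-x^k\|\le2\lambda Mr_k$. Therefore, uniformly in $\lambda\in(0,1]$,

$$\|\nabla\Theta(\xi)-\nabla\Theta(x^k)\|\le\|F'(\xi)-F'(x^k)\|\,r_k+M\|F(\xi)-F(x^k)\|\le\bigl(o(1)+2M^3\lambda\bigr)r_k .$$

Hence there is a fixed $\delta\in(0,1]$ with $R(x^k,\lambda)\le(1-\sigma)\lambda c_k$ for all large $k$ and $0<\lambda\le\delta$. These are the inequalities (11) with $z^k$ and $c_k$ in place of $z$ and $c$. As before, a gradient step lowers $\Theta$ by at least $\sigma\lambda_0\delta c_k$, a fixed fraction of $\Theta(x^k)$. Newton steps also remove a fixed fraction, so $\limsup r_{k+1}/r_k<1$. Finally, $\|Je^k\|/r_k\to1$ by (13), which proves (b). □

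**Remark 5**

The estimates for (a) and (c), and the norm in (b), are those of the inexact Newton theory of Dembo, Eisenstat, and Steihaug [13]. The eventual success of the Krylov solver is assumed tacitly in [2]. Part (b) needs none of the restrictions on $\eta_{\max}$ and $t$ in [2, (26)].

## 3. AN EXAMPLE

Let $L$ be a local Lipschitz constant of $F$ and $C$ a local bound for $\|F'(x)^{-1}\|$. According to [2, Theorem 5(a)], full Newton steps are eventually accepted for any $\eta_{\max}\in(0,1)$ if $C^2L\le t<1$. However, a factor $L$ is lost in the second line of [2, (34)]. The following example shows that the conclusion can fail.

**Example 6**

Let $\Omega=\mathbb R\times[0,\infty)$ and $F(x)=16(x_1+x_2,\ x_2)^\top$, with solution $x^*=0$. We may take $L=32$ and $C=1/8$, so that $C^2L=1/2$. Choose $t=\sigma=\eta_{\max}=3/4$, $\lambda_0=1/2$, and $m_{\max}=20$.

At $x=(u,0)^\top$ with $u>0$, the direction $d=(0,-u/2)^\top$ satisfies (4) with $\eta_k=1/\sqrt2<3/4$. It is produced by one GMRES step from zero, right-preconditioned by the matrix that exchanges the two coordinates. Since $\mathcal P(x+\lambda d)=x$, condition (5) fails for every $\lambda\in(0,1]$.

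For the gradient step, $\nabla\Theta(x)=256(u,u)^\top$ and $s(x,\lambda)=(-256\lambda u,0)^\top$. Condition (6) reduces to $256\lambda\le1/2$, so the tenth trial, $\lambda=2^{-9}$, is accepted. Starting from $x^0=(1,0)^\top$, we obtain $x^k=(2^{-k},0)^\top$. The iterates converge Q-linearly to the solution, in agreement with Theorems 2 and 4, but no Newton step is ever accepted.

The example also explains our convention for the gradient search. If the search were limited to nine trials, it would produce no new point from the nonstationary point $x^0$. A failed search of this kind cannot be counted as a step, either in Theorem 2 or in [2, Theorem 4].

## 4. SUMMARY AND CONCLUSIONS

For a continuously differentiable system on a closed convex set, the global convergence theorem of Chen and Vuik follows from the nearest-point inequality (8). Near a nonstationary point, this inequality makes the predicted decrease at least a fixed multiple of $\lambda$, while the linearization error is $o(\lambda)$. Every gradient step taken there lowers the merit function by a fixed amount, so the iterates cannot accumulate at that point. When the iterates accumulate at a solution with nonsingular Jacobian, the same inequality yields Q-linear convergence in the norm defined by that Jacobian.
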